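# Capacity of Group-Invariant Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold network is invariant under a group $G$ of input permutations if every hidden node comes with all its permuted copies and the output is a majority vote. Counting shows that such a network with $\beta$ weight vectors of length $d$ has capacity at most about $\beta d\log_2(\beta|G|)$. The count treats the copies as if each had its own inputs, although there may be $d!$ copies and only $d$ inputs.

We show that this bound is attained, with leading constant 1, for every transitive group $G$ and every $\beta\le d^{\log_2 d}$. The Vapnik-Chervonenkis dimension is determined up to a factor $2+o(1)$. In particular, the majority vote over all permutations of a single weight vector has $d$ parameters and capacity $(1+o(1))\,d^2\log_2 d$.

## 1 Introduction

Symmetries of a classification task are often built into a network by sharing weights. Kröner and Moratz [7] describe this by *node classes*, sets of nodes whose weight vectors are permutations of one another. For $\beta$ hidden classes of size $n$ and indegree $d$, followed by a fixed output node, their counting argument bounds the capacity by $\mathcal O(\beta d\log(\beta n))$. Related bounds are due to Shawe-Taylor [13]. The argument of [7] gives each node private copies of its inputs and then ignores that the copies are equal.

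We ask how much of the bound survives when the receptive fields coincide and the permutations form a group $G$. A large loss seems plausible. The activations of up to $d!$ nodes are tied together by $d$ inputs, and the net cannot distinguish inputs in the same orbit. For the full symmetric group, taking the maximum over the copies does leave a capacity of only $\mathcal O(d)$.

Storing logarithmically many bits in one weight is a familiar idea for conventional nets, see Maass [8]. For shared weights, Sabato and Tishby [10] obtain Vapnik-Chervonenkis dimension of order $d\log n$ with $n$ separate receptive fields. For group convolutional ReLU nets, Petersen and Sepliarskaia [9] obtain $\log_2|G|-\mathcal O(\log\log|G|)$ with one specially chosen filter. Sepliarskaia, Langer and Schmidt-Hieber [12] obtain $\frac14W\lfloor\log_2|G|\rfloor$ with a suitable architecture of $W$ weights. These constructions use at least one input for each copy of a node, so with $d$ inputs they yield $\mathcal O(\log d)$ patterns per weight. Farrell et al. [5] determine the capacity of invariant linear readouts, and Dirksen et al. [3] bound the size of interpolating invariant threshold nets in terms of the geometry of the data.

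We prove that for a vote over any transitive group the overlap costs nothing to first order. Every weight stores about $\log_2(\beta|G|)$ patterns, which can be as large as $d\log_2d$. Section 2 fixes the notation. Section 3 treats first the hidden layer and then the whole architecture, and Section 4 discusses the result.

## 2 Definitions

We write $[d]=\{1,\dots,d\}$ and $\log=\log_2$. Let $G$ be a transitive permutation group on $[d]$ of order $n$. Then $n\ge d$.

The *invariant architecture* $\mathcal N(G,\beta,k)$ has $d$ inputs, the set $H=[\beta]\times G$ of $t:=\beta n$ hidden nodes, and one output node. A *table* is a map $w:[\beta]\times[d]\to\mathbb R$. For $\nu=(f,\pi)\in H$ we put
$$\nu(p):=(f,\pi(p)),\qquad w^\nu:=\big(w(\nu(1)),\dots,w(\nu(d))\big).$$
Thus $\nu(p)$ is the index of the weight that $\nu$ applies to input $p$. In the *net* with table $w$, the node $\nu$ is *active* on $x\in\mathbb R^d$ if $w^\nu\cdot x>0$. The output is 1 if at least $k$ hidden nodes are active, and 0 otherwise. The nodes with the same $f$ form a node class, and every net is $G$-invariant.

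The *sector* of $i\in[d]$ is $H_i:=\{(f,\pi):\pi(i)=1\}$. By transitivity every sector has $t/d$ nodes, and for fixed $p$ every index equals $\nu(p)$ for exactly $n/d$ nodes.

The *growth function* $g(m)$ is the largest number of output vectors that the nets produce on $m$ inputs. Following [2, 7], the *capacity* $c$ is the largest $m$ with $g(m)\ge2^{m-1}$. The *Vapnik-Chervonenkis dimension* $d_{VC}$ is the largest $m$ with $g(m)=2^m$. Sauer's lemma [11] states that a set system of dimension $D$ induces at most $\sum_{i\le D}\binom mi$ subsets on $m$ points. This sum is at most $(\mathrm em/D)^D$ for $m\ge D\ge1$. The lemma gives
$$(c-1)/2\le d_{VC}\le c.\tag{1}$$

## 3 Bounds for the capacity

Put $\lambda:=\lceil\log d\rceil$ and $\delta:=(\log\lambda)/\lambda$. We assume throughout that $d$ exceeds a sufficiently large absolute constant and that
$$\log\beta\le\lambda^2,\qquad \frac1\lambda\le\frac kt\le1-\frac1\lambda.\tag{2}$$
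All $\mathcal O$-constants are absolute. Since $t\ge d$, we have $2=t^{\mathcal O(1/\lambda)}$ and $\lambda=t^{\mathcal O(\delta)}$. Fix a set $I\subset[d]$ of size $\lfloor d/\lambda^4\rfloor$, with complement $\bar I$.

The following transformation lets the input set a separate threshold in each sector $H_i$ with $i\in I$. A *query* consists of a *head* $h\in\bar I$, a vector $y\in\mathbb R^d$ whose zero set is exactly $I$, and *thresholds* $\theta_i=(\omega_i,b_i)\in\mathbb R^2$ for $i\in I$. Given two tables $u,v$, the *level* of a node is the pair
$$L(\nu):=\big(u^\nu_h,\ v^\nu_h+u^\nu\cdot y\big).$$
Pairs are always compared lexicographically. With unit vectors $\mathbf e_p$ and a small $\eta>0$, put
$$w(f,p):=\eta^{-2}\mathbf 1_{p=1}+u(f,p)+\eta\,v(f,p),\qquad x:=\mathbf e_h+\eta y-\eta^2\sum_{i\in I}(\omega_i+\eta b_i)\mathbf e_i.\tag{3}$$
For $\nu\in H_i$ we get
$$w^\nu\cdot x=\eta^{-2}x_i+u^\nu_h+\eta\,(v^\nu_h+u^\nu\cdot y)+r_\eta,$$
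where $r_\eta/\eta^2$ stays bounded as $\eta\to0$. So for finitely many tables and queries, one sufficiently small $\eta$ gives the following rules.

- If $i\in\bar I$, then $\nu\in H_i$ is active exactly when $i=h$ or $y_i>0$.
- If $i\in I$, then $\nu\in H_i$ is active when $L(\nu)>\theta_i$ and inactive when $L(\nu)<\theta_i$.

The net in (3) depends only on $u,v$, and the input only on the query.

### 3.1 The hidden layer

**I)** We begin with the upper bound. It is the counting argument of [7] with the constant made explicit.

**Theorem 1.** *The capacity of $\mathcal N(G,\beta,k)$ satisfies $c\le\beta d\,(\log t+\log\log t+\mathcal O(1))$.*

*Proof.* On $m$ inputs, a node class applies one homogeneous half-space to $mn$ vectors. These half-spaces have dimension $d$, so $g(m)\le(\mathrm emn/d)^{\beta d}$. With $z=m/(\beta d)$, the inequality $g(m)\ge2^{m-1}$ implies $z\le\log t+\log z+3$. The claim follows. $\square$

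**II)** For the lower bound we need to tell hidden nodes apart by a few coarse linear measurements. Let $|\sigma|$ be the number of points moved by a permutation $\sigma$. Part (a) of the next lemma is standard, see [4].

**Lemma.** *(a) Every $\sigma\in G\setminus\{1\}$ has $|\sigma|\ge d/\log n$. (b) At most $n^{\mathcal O(\delta)}$ elements of $G$ have $|\sigma|<d/\lambda$.*

*Proof.* Choose points $p_1,\dots,p_b$ successively, such that $p_j$ has an orbit of size $q_j\ge2$ under the pointwise stabilizer of its predecessors, until the stabilizer is trivial. Then $\prod q_j=n$ and $b\le\log n$. An element of $G$ is determined by its values on these points.

(a) A random conjugate of $\sigma$ moves at least one $p_j$, and it moves each with probability $|\sigma|/d$. Hence $b|\sigma|\ge d$.

(b) Draw $\sigma$ uniformly from the set in question. This set is closed under conjugation, so every point is moved with the same probability $\varepsilon<1/\lambda$. Given the images of its predecessors, $p_j$ has at most $q_j$ possible images. By first revealing whether $p_j$ is moved, we bound the conditional entropy of $\sigma(p_j)$ by $h_2(\varepsilon)+\varepsilon\log q_j$, where $h_2$ is the binary entropy function. The entropy of $\sigma$ is therefore at most $(h_2(\varepsilon)+\varepsilon)\log n=\mathcal O(\delta\log n)$. $\square$

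A map $\phi:H\to[d]$ is a *feature* of the table $u$ if there is a vector $\xi\in\mathbb R^d$, vanishing on $I$, such that $\phi(\nu)<\phi(\nu')$ implies $u^\nu\cdot\xi<u^{\nu'}\cdot\xi$.

**Theorem 2.** *There are a table $u$ and features $\phi_1,\dots,\phi_J$ of $u$, with $J=\mathcal O((\log t)/\lambda)$, such that:*

*(a) $u$ has at most $t^{\mathcal O(1/\lambda)}$ different entries;*

*(b) if $u^{(f,\pi)}$ and $u^{(f,\pi')}$ agree on $\bar I$, then $\pi$ and $\pi'$ agree on $\bar I$;*

*(c) all but at most $t/d$ nodes are good, meaning that they share their vector of features with at most $t^{\mathcal O(\delta)}$ nodes.*

*Proof.* We use a table $\kappa$ of colours from $\{0,\dots,R-1\}$, where $R\ge16$. Call $\nu,\nu'$ *far* if $\kappa^\nu$ and $\kappa^{\nu'}$ differ in at least $d/(16\lambda^3)$ places of $\bar I$. It suffices that they differ in $d/(8\lambda^3)$ places of $[d]$.

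Let a row of $\kappa$ be uniformly random, and let two nodes use this row with permutations $\pi,\pi'$ that differ in $z$ places. Then
$$\Pr\big[\kappa^\nu\text{ and }\kappa^{\nu'}\text{ differ in at most }z/8\text{ places}\big]\le R^{-z/4}.\tag{4}$$
Indeed, the $z$ edges $\{\pi(p),\pi'(p)\}$ with distinct ends form the nontrivial cycles of $\pi'\pi^{-1}$. Deleting one edge from each cycle leaves a forest with $z'\ge z/2$ edges. These are monochromatic independently, each with probability $1/R$. In the event (4) at least $3z'/4$ of them are monochromatic, which has probability at most $2^{z'}R^{-3z'/4}\le R^{-z'/2}$. For nodes using two independent rows, the same estimate gives (4) with $z=d$.

*Case 1: $\log n\le\lambda^3$.* Take $R=16$ and independent rows. By part (a) of the Lemma and (4), the probability that some two distinct nodes are not far is at most $t^22^{-d/\lambda^3}<1$. Fix $\kappa$ so that all distinct nodes are far, and put $u:=\kappa$. Then (a) and (b) hold.

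*Case 2: $\log n>\lambda^3$.* Start with $B=\emptyset$, and let $G_B$ denote the pointwise stabilizer of $B$. As long as some point of $\bar I$ has a $G_B$-orbit of size greater than $d^{1/10}$, add it to $B$. At the end $|B|\le10\log n/\log d$. For $z\ge d/\lambda$, the number of $\sigma\in G_B$ with $|\sigma|=z$ is at most
$$\binom dz d^{z/10}d^{|I|}\le(2\mathrm e\lambda d^{1/10})^z.$$
Take $R=\lfloor\sqrt d\rfloor$ and use the same random row for all $f$. Call $\pi$ *exceptional* if there is a $\sigma\in G_B$ with $|\sigma|\ge d/\lambda$ such that $(f,\pi)$ and $(f,\pi\sigma)$ are not far. By (4), a given $\pi$ is exceptional with probability at most
$$\sum_{z\ge d/\lambda}\big(2\mathrm e\lambda d^{1/10}R^{-1/4}\big)^z\le1/d.$$
Fix $\kappa$ with at most $n/d$ exceptional permutations, and put $u(f,p):=\kappa(f,p)+p/d^2$. All rows of $u$ are equal and have $d$ distinct entries, so (a) and (b) hold. For each $p\in B$ we take the rank of $u^\nu_p$ among these entries as a feature. It determines $\pi(p)$.

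In both cases we add features that separate all far pairs. Choose $p_l\in\bar I$ and $a_l\in[\lceil d^{1/3}\rceil]$ uniformly and independently for $l=1,\dots,\lambda^5$, and put
$$\xi:=\sum_la_l\mathbf e_{p_l},\qquad\phi(\nu):=1+\kappa^\nu\cdot\xi\in[d].$$
This is a feature of $u$, because $0\le(u^\nu-\kappa^\nu)\cdot\xi<1$. If $\kappa^\nu$ and $\kappa^{\nu'}$ differ at some $p_l$, then, with the other choices fixed, at most one value of $a_l$ gives $\phi(\nu)=\phi(\nu')$. So a far pair receives equal values with probability at most $\mathrm e^{-\lambda^2/16}+d^{-1/3}\le d^{-1/4}$. By the union bound, some $\lceil12\log t/\log d\rceil$ such features separate all far pairs.

In Case 1 all nodes now have different feature vectors. In Case 2 let $\pi$ be non-exceptional. A node with the same features as $(f,\pi)$ has the form $(f',\pi\sigma)$ with $\sigma\in G_B$ and $|\sigma|<d/\lambda$. By part (b) of the Lemma there are at most $\beta n^{\mathcal O(\delta)}$ such nodes. Since $\beta\le n^{1/\lambda}$ in this case, (c) follows. $\square$

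### 3.2 The invariant two-layer architecture

Let $\mathcal F$ be a finite indexed family of nets. A map $\alpha:\mathcal F\to[d]$ is a *probe* if for every $E\subseteq[d]$ there is an input on which exactly the nets $F\in\mathcal F$ with $\alpha(F)\in E$ have output 1. Two standard devices, the pruning of a tree and random hashing, turn probes into stored patterns.

**Theorem 3.** *If $M\ge2$ probes jointly take $V$ different values on $\mathcal F$, then*
$$c\ge\log V-M\log\big(2(1+\ln d)\ln(2M)\big).$$

*Proof.* Consider the prefix tree of the $V$ words in $[d]^M$. Keep all $V_M:=V$ leaves and proceed towards the root. Suppose that $V_l$ vertices of depth $l$ are kept. Let $Z_q$ be the number of vertices of depth $l-1$ with at least $q$ kept children. Since $\sum_{q\le d}Z_q=V_l$, some $q_l$ satisfies $q_lZ_{q_l}\ge V_l/(1+\ln d)$. Keep these $V_{l-1}:=Z_{q_l}$ vertices. At the end $V_0=1$, so $\prod_lq_l\ge V/(1+\ln d)^M$.

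Put $m_l:=\max\{0,\lfloor\log(q_l/\ln(2M))\rfloor\}$ and $m:=\sum m_l$. Choose independent uniformly random maps $\chi_l:[d]\to\{0,1\}^{m_l}$. Given a target in $\prod_l\{0,1\}^{m_l}$, walk down from the root. In step $l$, move to a kept child whose last letter is mapped by $\chi_l$ to the $l$-th part of the target. The step fails with probability at most $(1-2^{-m_l})^{q_l}\le1/(2M)$. Hence for some choice of the maps at least half of all targets are reached.

Each bit of $\chi_l$ defines a set $E\subseteq[d]$, and hence an input for the $l$-th probe. These $m$ inputs show that $g(m)\ge2^{m-1}$. Finally $m\ge\sum_l\log\big(q_l/(2\ln(2M))\big)$, which gives the claim. $\square$

**Theorem 4.** *Let $G$ be any transitive permutation group on $[d]$, and let $\beta$ and $k$ satisfy (2). Then the capacity of $\mathcal N(G,\beta,k)$ is*
$$c=\left(1+\mathcal O\Big(\frac{\log\log d}{\log d}\Big)\right)\beta d\,\log(\beta|G|).$$
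*Moreover, $d_{VC}$ lies between $\frac12-o(1)$ and $1+o(1)$ times $\beta d\log(\beta|G|)$.*

*Proof.* By Theorem 1 and (1), it remains to show $c\ge(1-\mathcal O(\delta))\beta d\log t$. We use almost every weight to put one chosen hidden node on its threshold. Each choice stores almost $\log t$ bits. To read the choices, we balance the other nodes so that a chosen node decides the vote.

Take $u,\phi_1,\dots,\phi_J$ from Theorem 2 and put
$$r:=\lfloor d/\lambda^8\rfloor,\quad s:=\lambda r,\quad\ell:=8\lambda s,\quad A:=\lfloor(1-1/\lambda)\beta d/s\rfloor,\quad N:=As.$$
Then $(1-2/\lambda)\beta d\le N\le(1-1/\lambda)\beta d$.

Let $K$ be the pointwise stabilizer of $\bar I$ in $G$. For $i\in I$ let $\mu_i$ be the order of the stabilizer of $i$ in $K$. These numbers lie in $[|K|/d,|K|]$, and $|I|\ge2\ell\lambda$. So some $2\ell$ of them differ by at most a factor 2. Splitting them at the median gives disjoint sets $I_0,I_1\subset I$ of size $\ell$ and a number $\mu$ with
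$$\mu/2\le\mu_i\le\mu\quad(i\in I_0),\qquad\mu\le\mu_i\le2\mu\quad(i\in I_1).\tag{5}$$

*Step 1: Records.* A *record* specifies, for each *round* $a\in[A]$, a head $h_a\in\bar I$ and a sequence of $s$ good nodes from distinct sectors $H_i$ with $i\in I_1$. Let $T_a\subset I_1$ be the set of these $i$. Let $\nu_{a,i}$ be the node chosen in $H_i$, and $z_{a,i}\in[s]$ its position in the sequence. We require that the $N$ weight indices $\nu_{a,i}(h_a)$ are distinct.

We count records round by round. At the start of a round, the set $U$ of unused indices has size at least $\beta d/\lambda$. Let $X:=\bigcup_{i\in I_1}H_i$. For a uniformly random $\nu=(f,\pi)\in X$ the row $f$ is uniform. So the expected number of $h\in\bar I$ with $\nu(h)\in U$ is at least $|U|/\beta-|I|\ge d/(2\lambda)$. Some head $h_a$ therefore has at least $|X|/(2\lambda)=4st/d$ candidates $\nu\in X$ with $\nu(h_a)\in U$.

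At most $t/d$ candidates are not good. Each chosen node excludes at most $2t/d$ candidates through its sector or its weight index. Thus each of the $s$ choices can be made in at least $st/d$ ways, and the number of records is at least
$$(st/d)^N=t^{(1-\mathcal O(\delta))N}.\tag{6}$$

*Step 2: The net of a record.* Put $P:=\lceil kd/t\rceil-\ell$. By (2), $0\le P\le|\bar I|$. Fix a vector $y$ with zero set $I$ and exactly $P$ positive entries. We take it small and generic, so that $|u^\nu\cdot y|<1/8$ for all $\nu$, and $u^\nu\cdot y=u^{\nu'}\cdot y$ only if $u^\nu$ and $u^{\nu'}$ agree on $\bar I$.

Let $\gamma_{a,i}:=ad+i$, and label the weight indices once and for all by $-1,\dots,-\beta d$. For a record and a small $\varepsilon>0$, define the table $v$ by
$$v(\nu_{a,i}(h_a)):=\gamma_{a,i}-u^{\nu_{a,i}}\cdot y+\varepsilon z_{a,i}.$$
Every unused index gets its label as its value. The net of the record is given by (3).

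Let $L_a(\nu)$ be the level for the head $h_a$, the vector $y$ and $\varepsilon=0$. Its second coordinate lies within $1/4$ of an integer that identifies the index $\nu(h_a)$. By the choice of $y$ and Theorem 2(b), two nodes therefore have the same level $L_a$ if and only if they have the same $f$ and their permutations agree on $\bar I$.

Consequently each sector $H_i$ with $i\in I$ splits into *clusters* of equal level, each of size exactly $\mu_i$. We call the cluster of $\nu_{a,i}$ *marked* in round $a$. Its level is $(\omega_{a,i},\gamma_{a,i})$, where $\omega_{a,i}:=u(\nu_{a,i}(h_a))$.

*Step 3: Switching the marked clusters.* For $i\in T_a$ put
$$\psi_{a,0}(i):=z_{a,i},\qquad\psi_{a,j}(i):=\phi_j(\nu_{a,i})\quad(1\le j\le J).$$
Let $\xi_0:=0$. For $j\ge1$ let $\xi_j$ be the vector belonging to $\phi_j$, scaled so that values $u^\nu\cdot\xi_j$ with different $\phi_j(\nu)$ differ by more than $s$. There are then numbers $\tau_{j,q}$ for $q\in[d+1]$, independent of the record, such that
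$$z_{a,i}+u^{\nu_{a,i}}\cdot\xi_j-\tau_{j,q}$$
is positive if $\psi_{a,j}(i)\ge q$ and negative otherwise.

Given $a$, $j$ and *cutoffs* $q_i\in[d+1]$ for $i\in T_a$, consider the query with head $h_a$, vector $y+\varepsilon\xi_j$ and thresholds
$$\theta_i:=(\omega_{a,i},\ \gamma_{a,i}+\varepsilon\tau_{j,q_i})\qquad(i\in T_a).\tag{7}$$
For $i\in I\setminus(T_a\cup I_0)$ take $\omega_i$ above all entries of $u$, so that $H_i$ is inactive. The thresholds for $I_0$ are chosen in Step 4.

The marked cluster in $H_i$ is now active exactly when $\psi_{a,j}(i)\ge q_i$. For small $\varepsilon$, the state of every unmarked node outside the sectors of $I_0$ is independent of $j$ and of the cutoffs. Let $C_a$ be the number of active nodes of this kind. Either $P$ or $P+1$ of the sectors of $\bar I$ are active, so
$$k-\frac{\ell t}d\le\frac{Pt}d\le C_a,\qquad C_a+\sum_{i\in T_a}\mu_i\le\frac{(P+1+s)t}d<k.\tag{8}$$

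*Step 4: Balancing the vote.* Order the clusters in the sectors of $I_0$ by sector, and within a sector by decreasing level $L_a$. Every initial segment of this order can be made the set of active clusters. To do so, we switch the first sectors fully on and the last ones fully off, and use a threshold $(\omega,b)$ in one sector between them.

Over all records and rounds, the second coordinate of $L_a$ takes at most $(Ad+d+\beta d)\,t(t+1)\le t^5$ values. We fix one number $b$ in each open interval of the complement of these values, and let $\omega$ range over the entries of $u$. This gives a collection of $t^{\mathcal O(1)}$ *settings*, independent of the record, that produces all initial segments. For small $\varepsilon$, the effect of a setting is the same as for $\varepsilon=0$.

By (5), the attainable numbers of active nodes in the sectors of $I_0$ run from $0$ to $\ell t/d$ in steps between $\mu/2$ and $\mu$. Let $W$ be the total size of some set of fewer than $r$ marked clusters. By (8), $0<k-C_a-W\le\ell t/d$. Let $D(W)$ be the largest attainable number below $k-C_a-W$. Then
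$$k-\mu\le C_a+W+D(W)<k.\tag{9}$$
Since $W\le2\mu(r-1)$, all numbers $D(W)$ lie in $[k-C_a-2\mu r,\ k-C_a)$. This interval contains at most $4r$ attainable numbers. For each record and round, fix a list of $4r$ settings that produces them in increasing order, with repetitions if necessary.

There are only finitely many records and queries of the kinds described. We fix $\varepsilon$, and then $\eta$, small enough for all of them.

*Step 5: Layouts.* The queries still depend on the record. We show that they depend on very little of it.

For each $z\in[r]$ fix a family of $\lambda^{\mathcal O(z)}$ maps $[d]\to[z]$ such that every $z$-subset of $[d]$ is mapped bijectively by one of them. These are perfect hash families [6]. They exist because a random map is bijective on a given subset with probability $z!/z^z\ge\mathrm e^{-z}$, so that any number of random maps above $z\mathrm e^z\ln d$ works with positive probability.

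Split each $T_a$, in increasing order, into $\lambda$ *blocks* of size $r$. Consider a round $a$, a block $Q$ and an index $j\in\{0,\dots,J\}$, and write $\psi=\psi_{a,j}$. Let $r_q$ be the number of $i\in Q$ with $\psi(i)=q$. If $r_q>0$, choose a map $\chi_q:[d]\to[r_q]$ from the family that is bijective on these $i$. Give $i\in Q$ the *key*
$$\big(\psi(i),\ \chi_{\psi(i)}(i)\big).$$
Each of the $r$ pairs $(q,o)$ with $o\in[r_q]$ is the key of exactly one element of $Q$, its *owner*. Let $W_{q,o}$ be the sum of $\mu_i$ over the $i\in Q$ with a larger key.

The *layout* of a record consists of

1. the heads $h_a$, the sets $T_a$, the numbers $\omega_{a,i}$ and the lists of settings;
2. for every triple $(a,Q,j)$, the numbers $r_q$, the maps $\chi_q$, and for each key the first position in the list that produces $D(W_{q,o})$.

By Theorem 2(a), the number of possibilities for part 1 is at most
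$$d^A\binom\ell s^A\,t^{\mathcal O(N/\lambda)}\,t^{\mathcal O(rA)}=t^{\mathcal O(\delta N)}.$$
In part 2 the positions depend monotonically on the key. So one triple contributes at most
$$\binom{d+r}r\lambda^{\mathcal O(r)}\binom{5r}r=\lambda^{\mathcal O(r)}$$
possibilities. There are $A\lambda(J+1)$ triples, which together contribute $\lambda^{\mathcal O(N(J+1))}=t^{\mathcal O(\delta N)}$. By (6), some layout is therefore shared by at least $t^{(1-\mathcal O(\delta))N}$ records. Let $\mathcal F$ be the family of their nets, indexed by the records.

*Step 6: Probes.* We claim that for every triple $(a,Q,j)$ and every key $(q,o)$, the owner $i^*$ is a probe on $\mathcal F$. Given $E\subseteq[d]$, use the query (7) with the cutoffs $q_i=d+1$ for $i\in T_a\setminus Q$. For $i\in Q$ put
$$q_i:=\begin{cases}q&\text{if }\chi_q(i)>o,\text{ or if }\chi_q(i)=o\text{ and }i\in E,\\ q+1&\text{otherwise.}\end{cases}$$
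In the sectors of $I_0$ use the setting that the layout assigns to this key. The resulting input depends only on the layout, the triple, the key and $E$.

For every net in $\mathcal F$, the active marked clusters are those in $Q$ with a key larger than $(q,o)$, together with that of $i^*$ if $i^*\in E$. The number of active hidden nodes is thus
$$C_a+W_{q,o}+D(W_{q,o})+\mu_{i^*}\mathbf 1_{i^*\in E}.$$
By (5) and (9), it is at least $k$ exactly when $i^*\in E$. This proves the claim.

We have obtained $M=N(J+1)$ probes. Their values determine all maps $\psi_{a,j}$, and hence the position and the feature vector of every chosen node. The chosen nodes are good, so at most $t^{\mathcal O(\delta N)}$ records give the same values. The probes therefore jointly take $V\ge t^{(1-\mathcal O(\delta))N}$ values. By (2) and $n\le d!$ we have $\ln(2M)=\mathcal O(\lambda^2)$. Theorem 3 now yields
$$c\ge\log V-\mathcal O(M\log\lambda)\ge(1-\mathcal O(\delta))\,\beta d\log t.\qquad\square$$

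*Remark 1.* For the majority vote with one weight vector, the capacity is asymptotically $d\log d$ for the cyclic shifts and $d^2\log d$ for the full symmetric group. For the relabellings of a weighted graph on $z$ vertices, acting on its $d=\binom z2$ edge weights, it is asymptotically $\frac12z^3\log z$.

*Remark 2.* The condition on $k$ cannot be dropped. Let $G$ be the symmetric group and $\beta=k=1$. The maximum of $w^\nu\cdot x$ is the scalar product of the sorted vectors $w$ and $x$, a basic example of a max filter [1]. The net is then a perceptron on the sorted input, so $d_{VC}\le d$ and $c\le2d+1$.

*Remark 3.* Theorem 4 remains true if every node class also has a trainable threshold and a trainable output weight, and the output threshold is trainable. The lower bound is inherited. For $m>\beta$ the growth function is at most $(\mathrm emn/(d+1))^{\beta(d+1)}(\mathrm em/(\beta+1))^{\beta+1}$, which gives the same upper bound within the stated error.

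## 4 Conclusion

For every transitive group $G$ and every $\beta\le d^{\log d}$, the invariant voting architecture has capacity $(1+o(1))\beta d\log(\beta|G|)$. To first order the group enters only through its order, and identical receptive fields give the same capacity as disjoint ones. The logarithm of the class size in the bound of [7] is thus needed for each of these architectures.

A net with shared weights never has more capacity than the same graph with independent weights. Its number of parameters, however, can be a poor guide to its capacity. A perceptron has capacity $2d$ [2]. Letting its permuted copies vote adds no parameter and makes it invariant under all $d!$ permutations, yet it raises the capacity to about $d^2\log d$. This is a worst-case statement: the construction uses specially chosen inputs and very small margins.

We have not determined whether $d_{VC}$ also has leading constant 1. It also remains to treat intransitive groups, larger numbers of node classes, and the thresholds $k$ between the maximum of Remark 2 and the range (2).

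## References

1. J. Cahill, J. W. Iverson, D. G. Mixon, D. Packer: *Group-invariant max filtering*, arXiv:2205.14039, (2022).
2. T. M. Cover: *Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition*, IEEE Transactions on Electronic Computers, Vol. 14, 326-334, (1965).
3. S. Dirksen, P. Finke, P. Geuchen: *Memorization Capacity of Invariant Convolutional Neural Nets*, arXiv:2610.38938, (2026).
4. J. D. Dixon, B. Mortimer: *Permutation Groups*, Springer-Verlag, New York, (1996).
5. M. Farrell, B. Bordelon, S. Trivedi, C. Pehlevan: *Capacity of Group-invariant Linear Readouts from Equivariant Representations: How Many Objects can be Linearly Classified Under All Possible Views?*, arXiv:2110.07472, (2021).
6. M. L. Fredman, J. Komlós: *On the Size of Separating Systems and Families of Perfect Hash Functions*, SIAM Journal on Algebraic and Discrete Methods, Vol. 5, 61-68, (1984).
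7. S. Kröner, R. Moratz: *Capacity of Structured Multilayer Networks with Shared Weights*, Proceedings of ICANN 96, Springer-Verlag, (1996).
8. W. Maass: *Neural Nets with Superlinear VC-Dimension*, Neural Computation, Vol. 6, 877-884, (1994).
9. P. C. Petersen, A. Sepliarskaia: *VC dimensions of group convolutional neural networks*, arXiv:2212.09507, (2022).
10. S. Sabato, N. Tishby: *Multi-Instance Learning with Any Hypothesis Class*, Journal of Machine Learning Research, Vol. 13, 2999-3039, (2012).
11. N. Sauer: *On the Density of Families of Sets*, Journal of Combinatorial Theory A, Vol. 13, 145-147, (1972).
12. A. Sepliarskaia, S. Langer, J. Schmidt-Hieber: *On the VC dimension of deep group convolutional neural networks*, arXiv:2410.15800, (2024).
13. J. Shawe-Taylor: *Threshold Network Learning in the Presence of Equivalences*, Advances in Neural Information Processing Systems 4, 879-886, (1991).
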